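\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\E}{\mathcal{E}_{P,Q}}

\title{A short proof of a corrected tracking certificate\\
for neural network controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that two linear matrix inequality conditions certify
exponential stability and offset-free tracking, over a set of constant
references, for a linear plant controlled by a neural network and an
integrator. The certificate is due to Pauli, K\"ohler, Berberich, Koch and
Allg\"ower. Our proof evaluates the two conditions at explicit vectors and uses
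no Schur complement, ellipsoid containment lemma or Lyapunov theorem. The
printed statement needs two corrections. The local sector bounds must hold
relative to the steady state being tracked, which local slope restriction
guarantees, and the bound on the first layer must include the direct
dependence of the network on the reference. We prove the corrected theorem for
networks of any depth and width, with the original conclusion. Two examples
with a single neuron show that the statement is false if either correction is
omitted.
\end{abstract}

\section{Introduction}
Neural networks (NNs) can represent complicated feedback laws and are cheap to
evaluate, but their training does not usually guarantee a stable closed loop.
One remedy is to verify the trained controller by semidefinite programming.
The resulting guarantee rests on a theorem that turns feasibility of linear
matrix inequalities (LMIs) into a statement about trajectories, so it is useful
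to have a proof in which the role of every hypothesis is visible.

Such theorems exploit bounds on the slopes of the activation functions.
\citet{fazlyab} use these bounds to estimate Lipschitz constants, and
\citet{yin} use local sector bounds to certify an ellipsoid inside the region
of attraction (RoA) of one equilibrium. \citet{pauli} add an integrator and
treat setpoint tracking. Their most general local result, Theorem~4 in their
Section~3.3, certifies a joint set of initial states and references. More
recently, \citet{shima} and \citet{gokhale} characterize contraction by LMIs,
\citet{ravasio} use regional incremental sector conditions for tracking with
recurrent NN models, and \citet{calafiore} give a very short proof of a global
certificate for implicit NN controllers. For the joint set of states and
references, the only argument we know is that of \citet{pauli}, which builds on
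\citet[Theorem~1]{yin}. Written out, it takes a Schur complement, applies a
containment lemma of \citet{hindi}, establishes invariance, and concludes by
Lyapunov theory.

In this paper, we replace that chain by two substitutions. The first shows
that the local slope bounds apply. The second shows that the tracking error
shrinks by a fixed factor, which gives invariance and exponential convergence
together. The underlying mechanism is classical \citep{boyd}, and the gain lies
in removing the intermediate results. As no certificate matrix is inverted,
the weight on the reference may also be singular.

We do not prove Theorem~4 of \citet{pauli} literally as printed, because in
that form it is false. Its sector bounds are computed at a nominal steady state
and then used at other steady states, and its second LMI omits the direct path
from the reference into the NN. We correct these two points and give a
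counterexample for each; we have not seen either noted before. The class of
plants and networks, the form of the certified set and the conclusion are
retained. For output error feedback no correction is needed, and for state
feedback only the first is. The global and fixed-reference theorems of that
paper hold as stated and follow from the same proof.

Section~\ref{sec:tracking} introduces the closed loop and the slope bounds.
Section~\ref{sec:stability} contains the theorem, its proof and its special
cases. The counterexamples are in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes.

\section{Setpoint tracking}\label{sec:tracking}
We first describe the setting of \citet{pauli}, mostly in their notation.
Absolute values and inequalities of vectors are taken entrywise, $(a,b)$ is the
column obtained by stacking $a$ and $b$, and $\|z\|_S^2:=z^\top Sz$ for
$S\succeq0$.

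\subsection{Problem setting}
For a constant reference $r\in\R^{n_r}$, the plant, the integrator and the
control law are
\begin{equation}\label{eq:loop}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k, & y_k&=Cx_k,\\
\xi_{k+1}&=\xi_k+r-y_k, & u_k&=k_\xi\xi_k+\kappa(x_k,r),
\end{aligned}
\end{equation}
where $x_k\in\R^{n_x}$ and $u_k,y_k,\xi_k\in\R^{n_r}$. The NN $\kappa$ has $l$
hidden layers of widths $n_1,\dots,n_l$. For $m=0,\dots,l-1$,
\[
w^0=H_x^0x+H_r^0r,\qquad v^{m+1}=W^mw^m+b^m,\qquad w^{m+1}=\varphi(v^{m+1}),
\]
and $\kappa(x,r)=W^lw^l+b^l$, with the activation $\varphi:\R\to\R$ applied
entrywise. We collect the inputs and outputs of all $n=n_1+\dots+n_l$ neurons
in $v=(v^1,\dots,v^l)$ and $w=(w^1,\dots,w^l)$. \emph{State feedback} means
$w^0=x$, and \emph{output error feedback} means $w^0=r-Cx$.

As in \citet{pauli}, we assume throughout that $k_\xi$ and
\[
A_a=\begin{bmatrix}A-I&B\\C&0\end{bmatrix}
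\]
are invertible. Solving $A_a(x_*,u_*)=(0,r)$ gives $x_*(r)=Mr$ for a matrix
$M$ with $CM=I$. With $\xi_*=k_\xi^{-1}(u_*-\kappa(x_*,r))$, the state
$\tilde x=(x,\xi)$ of \eqref{eq:loop} has the steady state
$\tilde x_*(r)=(x_*,\xi_*)$, at which $y=r$. The values of $v$ and $w$ there
are denoted by $v_*(r)$ and $w_*(r)$.

\subsection{Slope restriction}
Fix a nominal reference $r_\nom$ and a vector $d\in\R^{n_1}$ with positive
entries. Since $v^1$ determines $v$, we can choose a box
$\mathcal I=\mathcal I_1\times\dots\times\mathcal I_n$, for instance by
propagating intervals through the layers, such that
\begin{equation}\label{eq:box}
|v^1-v_*^1(r_\nom)|\le d\quad\Longrightarrow\quad v\in\mathcal I.
\end{equation}
Given numbers $\alpha_i\le\beta_i$, consider the inequalities
\begin{equation}\label{eq:slope}
\alpha_i\le\frac{\varphi(s)-\varphi(t)}{s-t}\le\beta_i,
\qquad s\ne t,\quad i=1,\dots,n.
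\end{equation}
We say that the NN is
\begin{itemize}
\item \emph{slope-restricted on $\mathcal I$} if \eqref{eq:slope} holds for all
$s,t\in\mathcal I_i$;
\item \emph{sector-bounded at $r$} if \eqref{eq:slope} holds for all
$s\in\mathcal I_i$ and the single point $t=v_{*,i}(r)$.
\end{itemize}
The first property implies the second whenever $v_*(r)\in\mathcal I$. Both
notions appear in \citet[Sections~II-C and III-D]{yin}, and bounds of the
first kind are used for tracking by \citet[Lemma~1]{ravasio}.

\subsection{Basis transformations}
For a state $\tilde x$ and a reference $r$, put
\[
e=\tilde x-\tilde x_*(r),\quad \delta=r-r_\nom,\quad
\Delta v=v-v_*(r),\quad \Delta w=w-w_*(r),
\]
and $\Delta\kappa=\kappa(x,r)-\kappa(x_*(r),r)$. Let $e^+$ be the value of $e$
after one step of \eqref{eq:loop}. Subtracting the steady-state equations gives
\begin{equation}\label{eq:error}
e^+=\tilde Ae+\tilde B\Delta\kappa,\qquad
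\begin{bmatrix}e\\\Delta\kappa\end{bmatrix}
=R_V\begin{bmatrix}e\\\Delta w\end{bmatrix},\qquad
\begin{bmatrix}\Delta v\\\Delta w\end{bmatrix}
=R_\phi\begin{bmatrix}e\\\Delta w\end{bmatrix},
\end{equation}
where
\[
\tilde A=\begin{bmatrix}A&Bk_\xi\\-C&I\end{bmatrix},\quad
\tilde B=\begin{bmatrix}B\\0\end{bmatrix},\quad
R_V=\begin{bmatrix}I&0\\0&N_l\end{bmatrix},\quad
R_\phi=\begin{bmatrix}N_0&N_{1:l-1}\\0&I\end{bmatrix}.
\]
Here $N_l=[\,0\ \ W^l\,]$, the matrix $N_0$ consists of
$N:=[\,W^0H_x^0\ \ 0\,]$ followed by zero rows, and the only nonzero blocks of
$N_{1:l-1}\in\R^{n\times n}$ are $W^1,\dots,W^{l-1}$ on the first block
subdiagonal. Finally, $x-x_*(r_\nom)=(x-x_*(r))+M\delta$ gives
\begin{equation}\label{eq:first}
v^1-v_*^1(r_\nom)=Ne+L\delta,\qquad L:=W^0(H_x^0M+H_r^0).
\end{equation}
We write $N^{(j)}$ and $L^{(j)}$ for the $j$-th rows of $N$ and $L$.

\section{Stability analysis}\label{sec:stability}
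We begin with the result for a range of references. The other stability
statements are then read off from its proof.

\subsection{Local stability for a range of references}
Let $\alpha_\phi=\operatorname{diag}(\alpha_i)$ and
$\beta_\phi=\operatorname{diag}(\beta_i)$. The set to be certified is
\[
\E=\bigl\{(\tilde x,r):\
\|\tilde x-\tilde x_*(r)\|_P^2+\|r-r_\nom\|_Q^2\le1\bigr\}.
\]

\begin{theorem}\label{th:main}
Let the NN be slope-restricted on $\mathcal I$. Suppose that $P\succ0$,
$Q\succeq0$ and $\Lambda=\operatorname{diag}(\lambda_i)\succeq0$ satisfy
\begin{subequations}\label{eq:lmi}
\begin{gather}
R_V^\top
\begin{bmatrix}
\tilde A^\top P\tilde A-P&\tilde A^\top P\tilde B\\
\tilde B^\top P\tilde A&\tilde B^\top P\tilde B
\end{bmatrix}R_V
+R_\phi^\top
\begin{bmatrix}
-2\alpha_\phi\beta_\phi\Lambda&(\alpha_\phi+\beta_\phi)\Lambda\\
(\alpha_\phi+\beta_\phi)\Lambda&-2\Lambda
\end{bmatrix}R_\phi\prec0,\label{eq:a}\\
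\begin{bmatrix}
d_j^2&N^{(j)}&L^{(j)}\\
N^{(j)\top}&P&0\\
L^{(j)\top}&0&Q
\end{bmatrix}\succeq0,\qquad j=1,\dots,n_1.\label{eq:b}
\end{gather}
\end{subequations}
Then there is $\rho\in(0,1)$ such that, for every $(\tilde x_0,r)\in\E$ and
all $k\ge0$,
\begin{equation}\label{eq:decay}
(\tilde x_k,r)\in\E,\qquad
\|\tilde x_k-\tilde x_*(r)\|_P^2\le\rho^k\,\|\tilde x_0-\tilde x_*(r)\|_P^2.
\end{equation}
In particular, $y_k\to r$. If slope restriction is not assumed, the same
conclusions hold for every $(\tilde x_0,r)\in\E$ such that the NN is
sector-bounded at $r$.
\end{theorem}

\begin{proof}
Let $(\tilde x,r)\in\E$. Evaluate the quadratic form of \eqref{eq:b} at
$(\pm1/d_j,\,e,\,\delta)$ to get
\begin{equation}\label{eq:step1}
\frac{2}{d_j}\,\bigl|N^{(j)}e+L^{(j)}\delta\bigr|
\le1+\|e\|_P^2+\|\delta\|_Q^2\le2.
\end{equation}
Hence $v\in\mathcal I$ by \eqref{eq:first} and \eqref{eq:box}. The case $e=0$
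gives $v_*(r)\in\mathcal I$, so under either hypothesis the NN is
sector-bounded at $r$.

Being strict, \eqref{eq:a} remains true when its term $-P$ is replaced by
$-\rho P$ for some fixed $\rho\in(0,1)$. Evaluate the resulting form at
$(e,\Delta w)$ and use \eqref{eq:error}:
\begin{equation}\label{eq:step2}
\|e^+\|_P^2-\rho\|e\|_P^2
\le-2\sum_{i=1}^n\lambda_i
(\Delta w_i-\alpha_i\Delta v_i)(\beta_i\Delta v_i-\Delta w_i)\le0.
\end{equation}
The last inequality holds because, by \eqref{eq:slope}, $\Delta w_i$ lies
between $\alpha_i\Delta v_i$ and $\beta_i\Delta v_i$.

Thus $\|e^+\|_P^2\le\rho\|e\|_P^2$ while $\delta$ is unchanged, so the next
pair is again in $\E$. Repeating the step gives \eqref{eq:decay}, and
$y_k-r=C(x_k-x_*(r))\to0$.
\end{proof}

Inequality \eqref{eq:step1} does the work of the Schur complement and the
containment lemma in the earlier argument. Inequality \eqref{eq:step2} is the
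usual S-procedure step. Its product form is that of \citet[Lemma~1]{yin}, and
placing the rate $\rho$ inside the LMI is a known device
\citep{lessard}, used for global NN certificates by
\citet[Theorems~2 and 5]{calafiore}.

\begin{remark}
Every steady state covered by Theorem~\ref{th:main} is exponentially stable in
the usual sense, that is, the decay estimate holds on a neighborhood of it.
This is immediate if $\|\delta\|_Q<1$. Let $\|\delta\|_Q=1$. We know that
$|L^{(j)}\delta|\le d_j$, and the first inequality in \eqref{eq:step1} holds
for every $e$. If $L^{(j)}\delta=\pm d_j$, it gives
$\pm2N^{(j)}e\le d_j\|e\|_P^2$ for every $e$, which forces $N^{(j)}=0$.
Therefore $|Ne+L\delta|\le d$ on a small ball $\|e\|_P\le\varepsilon$, and
\eqref{eq:step2} can be iterated on that ball.
\end{remark}

\subsection{Fixed references and global stability}
The next statement recovers Theorems~3 and~1 of \citet{pauli} under their
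original hypotheses.

\begin{corollary}\label{cor:other}
Suppose that $P\succ0$ and a diagonal $\Lambda\succeq0$ satisfy \eqref{eq:a}.
The decay estimate in \eqref{eq:decay} holds, and $y_k\to r$, in each of the
following cases.
\begin{enumerate}
\item[(i)] $r=r_\nom$, the NN is sector-bounded at $r_\nom$, \eqref{eq:b} holds
with its last block row and column deleted, and
$\|\tilde x_0-\tilde x_*(r)\|_P\le1$.
\item[(ii)] $\mathcal I=\R^n$, the NN is sector-bounded at $r$, and
$\tilde x_0$ is arbitrary. For a globally slope-restricted activation, this
covers every $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), delete $\delta$ from the proof of Theorem~\ref{th:main}. In (ii),
$v\in\mathcal I$ is automatic, so \eqref{eq:step2} holds at every state.
\end{proof}

\subsection{State feedback and output error feedback}\label{sec:printed}
We now compare Theorem~\ref{th:main} with Theorem~4 of \citet{pauli}, reading
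the undefined matrix $R_x$ there as $R_\phi$. Besides requiring $Q\succ0$, the
printed statement differs in two respects.
\begin{enumerate}
\item[(P1)] The numbers $\alpha_i,\beta_i$ are the tight bounds for which the
NN is sector-bounded at $r_\nom$. Step \eqref{eq:step2} needs them at $r$.
\item[(P2)] In \eqref{eq:b}, $W^0H_x^0M$ stands in place of $L$, so the term
$W^0H_r^0$ in \eqref{eq:first} is missing. (The block is printed as $N_0^1M$,
where $N_0^1$ is our $N$; its zero columns have to be dropped for the product
to be defined.)
\end{enumerate}
The bounds in (P1) are called a slope restriction in that paper, so the
two-point property may well have been intended. With this reading, the printed
LMIs are valid for both of the standard controller structures.

\begin{corollary}\label{cor:printed}
Suppose that $P\succ0$, $Q\succeq0$ and a diagonal $\Lambda\succeq0$ satisfy
\eqref{eq:lmi} with $W^0H_x^0M$ in place of $L$. Then the conclusions of
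Theorem~\ref{th:main} hold on all of $\E$
\begin{enumerate}
\item[(i)] for state feedback, if the NN is slope-restricted on $\mathcal I$;
\item[(ii)] for output error feedback, if the NN is sector-bounded at $r_\nom$.
In this case they even hold on $\mathcal E_{P,0}$, which places no bound on $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $H_r^0=0$, so the two versions of \eqref{eq:b} coincide. In (ii),
$L=W^0(I-CM)=0$, so \eqref{eq:b} with $Q=0$ follows from the upper left
$2\times2$ block of the printed version. Moreover, $w^0=r-CMr=0$ at every
steady state. Hence $v_*(r)$ does not depend on $r$, and the NN is
sector-bounded at every $r$. Theorem~\ref{th:main} applies on
$\mathcal E_{P,0}\supseteq\E$, and the decay estimate also makes $\E$
invariant.
\end{proof}

\section{Numerical examples}\label{sec:examples}
We show in exact arithmetic that (P1) and (P2) can each certify a trajectory
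that fails to converge. Take the scalar plant $A=-1$, $B=C=1$ with $k_\xi=1$.
Then $\det A_a=-1$, $M=1$ and $u_*=2r$. Consider the two controllers
\[
\kappa_1(x,r)=\max\{0,\,x-4\},\qquad \kappa_2(x,r)=\max\{0,\,x+r-9\}.
\]
Each has one ReLU neuron and $W^0=W^1=H_x^0=1$. For both we choose
\[
r_\nom=0,\qquad d=6,\qquad
P=\begin{bmatrix}4&-3\\-3&3\end{bmatrix},\qquad Q=\frac1{35},\qquad\Lambda=3.
\]

We first check the printed LMIs. Write $e=(p,\,p+q)$ and $\Delta w=\omega$.
Then $\|e\|_P^2=p^2+3q^2$, $\Delta v=p$ and $e^+=(q+\omega,\,q)$. For
$\alpha_1=0$, the quadratic form of \eqref{eq:a} is
\[
(q+\omega)^2+3\omega^2-p^2-3q^2+6\omega(\beta_1p-\omega)
=-q^2-(q-\omega)^2-(p^2-6\beta_1p\omega+\omega^2).
\]
For $0\le\beta_1\le1/3$ the last bracket is nonnegative, and the form vanishes
only if $q=\omega=p=0$. It is therefore negative definite. The form of the
printed version of \eqref{eq:b} at $(t,e,\delta)$ is
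\[
36t^2+2t(p+\delta)+p^2+3q^2+\frac{\delta^2}{35}
=(t+p)^2+3q^2+\frac{(35t+\delta)^2}{35}\ge0.
\]

For $\kappa_1$, we have $v_*(0)=-4$ and $\mathcal I=[-10,2]$. The quotient
$\max\{0,s\}/(s+4)$ has minimum $0$ and maximum $1/3$ on
$\mathcal I\setminus\{-4\}$, so the tight bounds in (P1) are $[0,1/3]$. All
printed hypotheses hold. Since $\kappa_1$ is a state feedback, the corrected
LMI \eqref{eq:b} holds too, and only (P1) is at fault.

For $\kappa_2$, we have $v_*(0)=-9$ and $\mathcal I=[-15,-3]$. The activation
vanishes on $\mathcal I$, the tight bounds are $[0,0]$, and again all printed
hypotheses hold. This NN is slope-restricted on $\mathcal I$. With the bounds
$[0,1/3]$ it is also sector-bounded at $r=5$, because $v_*(5)=1$ and the
relevant quotients lie in $[1/16,1/4]$. Here only (P2) is at fault.

Now let $r=5$. Both controllers equal $\max\{0,x-4\}$, and
$\tilde x_*(5)=(5,9)$. The initial state $\tilde x_0=(5.5,\,9.5)$ is certified,
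since
\[
\|\tilde x_0-\tilde x_*(5)\|_P^2+\|5\|_Q^2=\frac14+\frac{25}{35}=\frac{27}{28}<1.
\]
For $x_k\ge4$ the closed loop is $x_{k+1}=\xi_k-4$, $\xi_{k+1}=\xi_k+5-x_k$.
The trajectory is thus
\begin{align*}
(5.5,\,9.5)&\to(5.5,\,9)\to(5,\,8.5)\to(4.5,\,8.5)\\
&\to(4.5,\,9)\to(5,\,9.5)\to(5.5,\,9.5).
\end{align*}
It has period six, and $y_k=x_k$ does not converge to $r$.

\section{Conclusion}\label{sec:conclusion}
Two substitutions into the LMIs prove offset-free tracking for a range of
references, provided that the sector bounds hold at the tracked steady state
and the first-layer bound includes the direct dependence on the reference.
The examples show that neither proviso can be omitted. The corrections leave
the size of the semidefinite program unchanged.

It remains to be seen how much they reduce the certified RoA for trained
controllers. For $\tanh$ on $[-0.345,0.345]$, for instance, passing from a
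sector at the origin to a slope restriction lowers $\alpha_i$ from about $0.96$
to about $0.89$. We have not recomputed the pendulum example of \citet{pauli},
and our counterexamples do not imply that its controller fails.

\end{document}
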